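# A short proof of the error bound and exact penalty theorems for a concave constraint on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $h$ be a continuous concave function on a bounded polyhedral convex set $K$, and suppose that $S=\{x\in K: h(x)\le 0\}$ is nonempty. We prove in a few lines that $d(x,S)\le(\Delta/\mu)\max\{h(x),0\}$ on $K$, where $\Delta$ is the diameter of $K$ and $\mu$ is the least positive maximum of $h$ over a face. This contains the error bound of Le Thi, Pham Dinh and Huynh for finite sums of finite minima of differentiable concave functions, and gives their exact penalty theorem for Lipschitz objectives. The proof uses neither derivatives nor induction. The same argument proves their exact penalty theorem for a continuous concave objective and a continuous concave equality constraint on $K$, including its explicit penalty parameter.

**Keywords** Concave programming · Reverse convex constraint · Error bound · Exact penalty · DC programming

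**Mathematics Subject Classification** 90C26 · 90C30 · 90C31

## 1 Introduction

Let $K\subset\mathbb R^n$ be a polytope, that is, a nonempty bounded polyhedral convex set, and let $h$ be a finite concave function on $K$. Our subject is the program

$$\min\{f(x): x\in S\},\qquad S:=\{x\in K: h(x)\le 0\}\neq\emptyset, \tag{1}$$

together with its penalized form

$$\min\{f(x)+\tau h^+(x): x\in K\},\qquad h^+:=\max\{h,0\}. \tag{2}$$

Two programs are called *equivalent* if their optimal values agree and their solution sets agree. The penalty is *exact* if (1) and (2) are equivalent for all large $\tau$. For Lipschitz $f$, exactness follows from an *error bound*

$$d(x,S)\le \kappa\, h^+(x)\quad\text{for all } x\in K, \tag{3}$$

where $d(x,S):=\inf_{z\in S}\|x-z\|$ and $\|\cdot\|$ is the Euclidean norm.

For affine $h$, such a bound goes back to Hoffman [1]. Le Thi, Pham Dinh and Huynh proved (3) for differentiable concave $h$, and then for finite sums of finite minima of such functions [2, Theorems 4 and 5]. We regard this as the main theorem of [2]; it yields the exactness of (2) [2, Theorem 7]. By a separate argument they proved exact penalty for a concave objective under a concave equality constraint [2, Theorem 1], extending [3]. The same authors later obtained further error bounds for concave systems over polyhedral sets, in a study of the relation between error bounds and exact penalization [4]. We have seen only the abstract of [4]. We therefore claim no priority for removing differentiability, and we can compare proofs only with [2].

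The proof of (3) in [2] proceeds by induction on $\dim K$. It sorts the proper faces according to whether they meet $S$, solves a penalized projection problem, and excludes relative interior solutions by a gradient estimate. A second argument, which selects active pieces and extracts a subsequence, handles the minima.

Our aim is to replace all of this by one step. We maximize the violation of (3) over $K$, write the maximizer as a convex combination of two points of its face, and subtract two inequalities. The argument is self-contained and gives an explicit constant.

The ingredients have a history. The use of faces and of an auxiliary extremal problem is already in [2]. Ruling out an extremal point by a descent direction is the usual way to prove error bounds; see [5]. Robinson [6] treats convex constraints by moving *towards* a strictly feasible point. We move *away from* a strictly infeasible point, chosen in the current face, as in Wolfe's away step [7].

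Section 2 contains the one geometric fact we need and applies it to [2, Theorem 1]. Section 3 proves the error bound, and uses only Lemma 1 from Section 2. Section 4 deduces the exactness of (2).

## 2 Exact penalty for concave programs

Write $K=\{x:\langle a_i,x\rangle\le b_i,\ i=1,\dots,p\}$. A *face* of $K$ is a nonempty set obtained by turning some of these inequalities, possibly none, into equalities. There are finitely many faces, and each contains a vertex of $K$. For $x\in K$, let $F(x)$ be the face defined by the inequalities that are active at $x$. Continuity always means continuity relative to $K$.

**Lemma 1** *Let $h$ be continuous on $K$, let $x\in K$ satisfy $h(x)>0$, and let $w\in F(x)$. Then*

$$x=(1-s)y+sw\quad\text{for some } s\in(0,1)\text{ and some } y\in K\text{ with } h(y)>0. \tag{4}$$

*Proof* Put $y=x+t(x-w)$ with $t>0$. An inequality that is active at $x$ is active at $w$, hence at $y$. For small $t$ the other inequalities remain strict at $y$, so $y\in K$, and $h(y)>0$ by continuity. Take $s=t/(1+t)$. □

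Given functions $f,g$ on $K$, consider the programs

$$\alpha:=\min\{f(x): x\in K,\ g(x)=0\}, \tag{5}$$

$$\alpha(\tau):=\min\{f(x)+\tau g(x): x\in C\},\qquad C:=\{x\in K: g(x)\ge0\}. \tag{6}$$

Let $m$ be the least positive value of $g$ at a vertex of $K$, with $m=+\infty$ if there is none.

**Theorem 1** *Let $f$ and $g$ be continuous concave functions on a polytope $K$, and suppose that (5) is feasible. Then (5) and (6) are equivalent for every*

$$\tau>\tau_0:=\frac{\alpha-\alpha(0)}{m}.$$

*Proof* Since $\tau_0\ge0$, the function $\Phi:=f+\tau_0 g$ is concave. Let $x$ minimize it over the compact set $C$. We show that $\Phi(x)\ge\alpha$. This is clear if $g(x)=0$, so let $g(x)>0$.

There is a point $w\in F(x)$ with $\Phi(w)\ge\alpha$. Indeed, any zero of $g$ in $F(x)$ will do. If there is no such zero, then $g>0$ on the connected set $F(x)$, and any vertex $w$ of $K$ in $F(x)$ satisfies $\Phi(w)\ge\alpha(0)+\tau_0m=\alpha$. Lemma 1, applied to $g$, gives $y\in C$ and $s\in(0,1)$ with

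$$\Phi(x)\ge(1-s)\Phi(y)+s\Phi(w)\ge(1-s)\Phi(x)+s\alpha .$$

Hence $\Phi(x)\ge\alpha$.

It follows that $f+\tau g\ge\alpha+(\tau-\tau_0)g$ on $C$. For $\tau>\tau_0$, the objective of (6) thus exceeds $\alpha$ where $g>0$, and it equals $f$ where $g=0$. This is the equivalence. □

**Remark 1** Every feasible point $x_0$ of (5) satisfies $f(x_0)\ge\alpha$. So the threshold $(f(x_0)-\alpha(0))/m$ of [2, Theorem 1] is valid too, and that theorem is recovered in full. Its original proof, through the extreme points of $C$, is already short, and the saving here is modest. The advantage of the present form is that it carries over to the error bound.

## 3 An error bound for a concave inequality over a polytope

Let $\Delta$ be the diameter of $K$, and let $S$ be as in (1). Fix $\mu>0$ such that

$$\text{every face of } K \text{ not contained in } S \text{ has a point } w \text{ with } h(w)\ge\mu. \tag{7}$$

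Such a number exists because there are finitely many faces and each face not contained in $S$ has a point where $h>0$. For continuous $h$ with $S\ne K$, the largest choice is the least positive number among the maxima of $h$ over the faces.

**Theorem 2** *Let $h$ be a continuous concave function on a polytope $K$. If $S$ is nonempty, then*

$$d(x,S)\le\frac{\Delta}{\mu}\,h^+(x)\quad\text{for all } x\in K.$$

*Proof* Put $\kappa=\Delta/\mu$, and let $x$ maximize the continuous function $\varphi:=d(\cdot,S)-\kappa h^+$ over $K$. We must show that $\varphi(x)\le0$. This is clear if $x\in S$.

Otherwise $h(x)>0$. Choose $w\in F(x)$ with $h(w)\ge\mu$, and write $x=(1-s)y+sw$ as in (4). Let $z$ be a point of $S$ nearest to $y$. Convexity of the norm and concavity of $h$ give

$$
\begin{aligned}
d(x,S)&\le(1-s)\|y-z\|+s\|w-z\|\le(1-s)\,d(y,S)+s\Delta,\\
\kappa h(x)&\ge(1-s)\,\kappa h(y)+s\,\kappa h(w)\ge(1-s)\,\kappa h(y)+s\Delta .
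\end{aligned}
$$

Both $h(x)$ and $h(y)$ are positive, so subtraction yields

$$\varphi(x)\le(1-s)\varphi(y)\le(1-s)\varphi(x).$$

As $s>0$, we conclude that $\varphi(x)\le0$. □

**Corollary 1** ([2, Theorems 4 and 5]) *Let $K$ be a polytope and let*

$$h(x)=\sum_{j=1}^{r}\min_{i\in I_j}h_{ij}(x), \tag{8}$$

*where the $I_j$ are nonempty finite sets and the $h_{ij}$ are differentiable concave functions on $K$. If $S$ is nonempty, then (3) holds for some $\kappa>0$.*

*Proof* Finite sums and finite minima preserve both continuity and concavity, so Theorem 2 applies. □

**Remark 2** The proofs of Lemma 1 and Theorem 2 use only the lower semicontinuity of $h$. It keeps $h$ positive near $x$, makes $S$ closed, and makes $\varphi$ upper semicontinuous. Every finite concave function on a polytope is lower semicontinuous relative to it [8, Theorems 10.2 and 20.5]. Hence Theorem 2 holds for every finite concave $h$. This extension is not needed elsewhere in the paper.

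**Remark 3** Three examples mark the limits of Theorem 2.

(i) For $K=[0,1]$ and $h(x)=x$, we have $\Delta=1$, we may take $\mu=1$, and equality holds throughout $K$. So the constant cannot be improved by a universal factor.

(ii) For $K=[0,1]$ and $h(x)=x(1-x)$, all vertices lie in $S$ although $S\ne K$. So the faces in (7) cannot be replaced by the vertices, which suffice in Theorem 1.

(iii) On the disc $x_1^2+(x_2-1)^2\le1$, the function $h(x)=x_2$ gives $S=\{0\}$. On the boundary circle $d(x,S)=\sqrt{2h(x)}$, so (3) fails. Thus the polytope cannot be replaced by an arbitrary compact convex set.

## 4 Exact penalty for Lipschitz objectives via the error bound

The passage from an error bound to exact penalty is the standard argument of Clarke [9, Proposition 2.4.3]. We include it for completeness.

**Theorem 3** *Under the assumptions of Theorem 2, let $f$ be Lipschitz on $K$ with constant $L$. Then (1) and (2) are equivalent for every $\tau>L\Delta/\mu$.*

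*Proof* Let $\beta$ be the minimum of $f$ over the compact set $S$. Comparing $x\in K$ with a nearest point of $S$ gives $f(x)\ge\beta-L\,d(x,S)$. By Theorem 2,

$$f(x)+\tau h^+(x)\ge\beta+\Big(\tau-\frac{L\Delta}{\mu}\Big)h^+(x).$$

The objective of (2) therefore exceeds $\beta$ outside $S$, and it equals $f$ on $S$. □

Taking $h$ of the form (8) gives [2, Theorem 7], with an explicit threshold.

## 5 Conclusion

For continuous concave constraints on a polytope, Theorems 1, 4, 5 and 7 of [2] all follow from one observation: a point where the constraint function is positive can be moved slightly away from any point of its own face, while staying in the polytope and keeping that function positive. At an extremal point this gives the required estimate directly. The results of [2] on general DC inequalities and on additional convex quadratic constraints are not treated here.
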